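# Subspace Clustering without False Positives on Arbitrary Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An affinity graph for subspace clustering should have no false positives and few connected components. Beyond independent subspaces, existing guarantees of this kind restrict the samples through a random model, an inradius, or general position. This paper studies noiseless samples placed *arbitrarily* on $k$ subspaces of dimension at most $d$.

If the subspaces are pairwise disjoint, the samples can always be split into at most $k^{1+\log_2 d}$ groups that are free of false positives under every such arrangement that fits the data. This number is exactly optimal when $d$ is a power of two. For rational data and known $k$ and $d$, we give a randomized algorithm that finds a split into $k^{O(\log^2(2d))}$ such groups. It is based on membership tests in nested cones, and its running time is $k^{O(\log^2(2d)+\log k)}$ times a polynomial in the input size. It needs no condition on the angles or on the placement of the samples.

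The bounds extend to $r$-wise independent subspaces and, at a necessary cost exponential in $s$, to subspaces whose pairwise intersections have dimension at most $s$. Finding the best split of a given dataset is NP-hard already for three disjoint subspaces.

## 1 Introduction

In *subspace clustering*, we observe nonzero samples $X=\{x_1,\dots,x_N\}\subset\mathbb R^n$ from unknown subspaces $S_1,\dots,S_k$ and wish to group them by subspace. Most methods build an affinity graph on the samples. Their analysis then has two parts: no edge should join different subspaces, and the edges inside each subspace should be well spread. The second part is known as the *graph connectivity* problem [13, 18].

For independent subspaces, false positives can be avoided wherever the samples lie [7]. Beyond that case, guarantees depend on the samples. They assume that the samples are uniformly random [14, 17], well conditioned relative to the angles between the subspaces [9, 14], or in general position [2, 16].

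Jalali and Willett [12] posed the problem in terms of the *rate* and *spread* of the true positives that can be kept at zero false positives. Their conic subspace clustering (CSC) tests whether $-\mathrm{sign}(\langle x,x'\rangle)\beta x'-x$ lies in the tangent cone of the data hull at $x$. For independent subspaces, every $\beta>1$ is safe. For other arrangements, they leave open whether a safe $\beta$ keeps enough true positives. They also point out that their condition, like others in the literature, gets harder to meet as samples are added.

A safe $\beta$ need not exist. The vertices of a regular hexagon lie on three disjoint lines. The tangent cone at a vertex $x$ is generated by the two vertices that have inner product $-1/2$ with $x$, so CSC accepts every false pair for every $\beta$. This leads to a question about all methods.

> *If the samples are arbitrary and false positives are forbidden, how many true positives can be guaranteed, how many components must remain, and how close can an efficient algorithm come?*

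Fix integers $2\le r\le k$ and $0\le s<d$, with $s=0$ or $r=2$. A **cover** of $X$ is a list of $k$ subspaces of dimension at most $d$, called its *members*, whose union contains $X$ and which satisfy the following:

- if $s=0$, every $r$ of the members are independent;
- if $r=2$, any two members intersect in dimension at most $s$.

Members may be $\{0\}$, so $k$ and $d$ are only upper bounds. The choice $(r,s)=(k,0)$ gives independent subspaces, $(2,0)$ gives *disjoint* subspaces, and $(2,d-1)$ allows any distinct subspaces. We always assume that $X$ has a cover.

Any cover could be the ground truth. We therefore call a subset of $\mathbb R^n$ **pure** if, for every cover of $X$, it lies in a single member. The span of a pure set is pure. Our goal is to partition $X$ into few pure sets. When $s=0$, these partitions are exactly the component structures of affinity graphs that have no false positives under any cover.

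Throughout,
$$p:=\log_r k,\qquad L:=1+\log_r d,\qquad \kappa:=k(s+1).$$
The exponent $p$ enters through an elementary inequality.

**Proposition 1.** *If $e_1\ge\dots\ge e_k\ge0$, then $\sum_t e_t^p\le(e_1+\dots+e_r)^p$. In particular, $r$-wise independent subspaces $V_1,\dots,V_k$ of a $g$-dimensional space satisfy $\sum_t(\dim V_t)^p\le g^p$.*

### 1.1 Our contributions

In Section 4, we show that $k^{s+L}$ pure sets always suffice. The bound is attained when $s=0$ and $d$ is a power of $r$, and its exponent is always correct up to a constant factor. For disjoint subspaces with $k=d$, graph connectivity can therefore fail quasi-polynomially badly for every method, and it never has to fail worse.

Our main algorithmic result, in Section 5, finds a partition of rational data into $\kappa^{O(s+L^2)}$ pure sets. For disjoint subspaces with $k=d$, this is $\exp(O(\log^3d))$ sets in quasi-polynomial time, against an optimum of $\exp(\Theta(\log^2d))$. The earlier techniques that we know to apply to arbitrary samples need either $\exp(\Omega(d))$ sets or $\exp(\Omega(d))$ time (Section 6). The algorithm also recovers the subspaces exactly under a condition that additional samples on the subspaces cannot destroy.

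## 2 Clustering via Nested Cones: Intuition and Algorithm

This section describes the algorithm. Proofs are in the Appendix.

Collections of vectors are counted with multiplicity, and $\operatorname{rank}Y:=\dim\operatorname{span}Y$. In algorithmic statements the samples are rational, and we rescale them to have integer entries.

The basic task is to find a pure subspace that contains a noticeable fraction of a collection $Y$. Purity refers to all covers at once, so we certify it indirectly. We first pass to a subcollection that no cover can split without putting many points in a low-dimensional subspace. We then search for such a concentration. A successful search lowers the rank, and we start over. An unsuccessful search certifies purity.

Call $Y$ *balanced* if every nonempty proper subcollection $Z$ satisfies $|Z|/\operatorname{rank}Z<|Y|/\operatorname{rank}Y$.

**Proposition 2.** *Given a nonempty collection $Y$ of nonzero integer vectors, one can find in polynomial time a nonempty balanced $Y'\subseteq Y$ with $|Y'|/\operatorname{rank}Y'\ge|Y|/\operatorname{rank}Y$.*

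Since no angles are assumed, the search has to choose its own metric. Fix $\eta:=1/50$.

**Proposition 3.** *Given such a collection $Y$ and a rational $D\ge1$, one can compute in polynomial time a rational matrix $B\succ0$ and a partition of $Y$ into a* core *and a* shell *such that*
$$\operatorname{rank}(\mathrm{core})\le\frac{1+\eta}{1-\eta}D,\qquad \sum_{x\in\mathrm{shell}}u_xu_x^T\preceq\frac{|Y|}{D}I,\qquad\text{where } u_x:=\frac{B^{-1/2}x}{\|B^{-1/2}x\|}.\tag{1}$$

For a point $z$ of the shell, consider the double cone
$$\mathcal C(z,\tau):=\{x:\ (x^TB^{-1}z)^2\ge\tau\,(x^TB^{-1}x)(z^TB^{-1}z)\}.$$
Membership in this cone means that $\langle u_x,u_z\rangle^2\ge\tau$. For uniformly random $\tau$, it contains at most $|Y|/D$ shell points on average. If $z$ is a random shell point in an $a$-dimensional subspace, the cone keeps on average at least a $1/a$ fraction of the shell points in that subspace. For $D>a$, the share of that subspace therefore tends to grow, and rescaling lets us repeat the step.

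> **Cone search** with parameters $a\in\mathbb N$, $\theta\ge4/3$ and $\alpha\in(0,1)$. Set $D:=(1-2\eta)\theta a$ and $\ell:=\lfloor2\log(1/\alpha)/\log\theta\rfloor+1$. Repeat the following $\ell$ times on a copy of $Y$.
>
> 1. Apply Proposition 3 and report the core. Stop if the shell is empty.
> 2. Draw $z$ uniformly from the shell and $\tau$ uniformly from $\{j/(50a):1\le j\le50a\}$.
> 3. Keep only the shell points in $\mathcal C(z,\tau)$.

When the rank $g$ of $Y$ is comparable to $s$, we use a simpler **span search**. It draws $g-1$ independent uniform elements of $Y$ and reports the span of each initial segment.

> **Pure**$(Y)$.
>
> 1. Replace $Y$ by the balanced subcollection from Proposition 2. Set $g:=\operatorname{rank}Y$ and $h:=\min\{g,rd\}$.
> 2. If $g<8s$, run the span search. If a reported span contains at least $|Y|/(2k)$ elements, keep only those elements and go to step 1.
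> 3. If $g\ge8s$, run the cone search for every integer $a$ with $1\le a\le\min\{d,(g+s)/r\}$, using
> $$\theta:=\max\{4/3,\lfloor\sqrt{h/a}\rfloor\},\qquad\alpha:=a/(h\kappa^2).$$
> If a reported core has at least $\alpha(50a)^{-\ell}|Y|$ elements, keep only that core and go to step 1.
> 4. Return $\operatorname{span}Y$.

Each search is repeated independently, as often as specified in Appendix C.4.

The outer loop represents every current group by the same number of auxiliary points. This makes the final number of groups independent of $N$. The integer $\Delta$ below comes from Theorem 9.

> **Cluster**$(X)$. Start with singleton groups. While there are more than $K:=2\Delta$ groups, do the following.
>
> 1. Choose $K$ groups. In each, choose samples $v_1,\dots,v_q$ that form a basis of its span, and form the points $\sum_ij^{i-1}v_i$ for $j=1,\dots,2d\Delta$.
> 2. Apply Pure to all these points, and merge the groups contained in the returned subspace.
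>
> Finally, merge two groups as long as one lies in the span of the other.

## 3 Theoretical Guarantees

As in [12], a pair that is declared to share a subspace is a *positive*. A partition of $X$ declares all pairs inside each group, including the diagonal. A partition into pure sets has no false positives, whichever cover is the ground truth.

The number of groups controls both the spread and the rate of the true positives. If $X\cap S_t$ is split into $q$ groups, then by Cauchy–Schwarz at least a $1/q$ fraction of its ordered pairs are declared. We call this fraction the *true positive rate* on $S_t$. When $s=0$, forming a pure pair is an equivalence relation on $X$, and its classes are the unique coarsest partition into pure sets.

### 3.1 Examples

**Tensor products.** Let $j:=\lfloor L\rfloor$ and $a_t:=(1,t,\dots,t^{r-1})$ for $t\in[k]$. Any $r$ of these vectors are independent. Let
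$$X:=\{a_{t_1}\otimes\dots\otimes a_{t_j}:\ t_1,\dots,t_j\in[k]\}.$$
For each $i\in[j]$, consider the subspaces
$$(\mathbb R^r)^{\otimes(i-1)}\otimes a_t\otimes(\mathbb R^r)^{\otimes(j-i)},\qquad t\in[k].$$
They have dimension $r^{j-1}\le d$, are $r$-wise independent, and together contain $X$. Two samples that differ in position $i$ share no member of this cover. Hence no two of the $k^j$ samples form a pure pair.

**Grids.** Let $r=2$ and $X:=\{1\}\times[k]^{s+1}\subset\mathbb R^{s+2}$, with coordinates $y_0,\dots,y_{s+1}$. For each $i\ge1$, the hyperplanes $\{y_i=ty_0\}$, $t\in[k]$, have dimension $s+1\le d$ and meet pairwise in dimension $s$. Each sample lies on exactly one of them. Hence no two of the $k^{s+1}$ samples form a pure pair.

On either dataset, a method that never produces a false positive cannot join two distinct samples.

## 4 The Optimal Rate and Spread of True Positives

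These examples are essentially the worst possible.

**Theorem 4** (Worst-case number of components). *For every member $S_t$ of every cover, $X\cap S_t$ can be partitioned into at most $k^sd^p$ pure sets. Hence $X$ can be partitioned into at most*
$$k^{s+1}d^{\,p}=k^{s+L}$$
*pure sets. Conversely, some datasets require $k^{\max\{s+1,\lfloor L\rfloor\}}$ pure sets.*

*In particular, if $s=0$ and $d$ is a power of $r$, the worst-case number of components is exactly $k\,d^{\log_rk}$. In this case the best true positive rate that can be guaranteed without false positives is exactly $d^{-\log_rk}$.*

For independent subspaces the bound is $kd$, and for disjoint subspaces it is $k\,d^{\log_2k}$. One might hope to compute the best partition of each individual dataset. The next result explains why we aim at a worst-case bound instead.

**Proposition 5.** *For $k=3$, $(r,s)=(2,0)$ and $d=n$, it is coNP-hard to decide whether two given samples of an integer dataset form a pure pair.*

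## 5 Guarantees for Zero False Positives

The first lemma shows that a cover which splits a balanced collection leaves a detectable trace.

**Lemma 6.** *Let $Y$ be balanced and of rank $g$. Suppose that $Y$ lies in the union of the members of a cover, but in no single member. Then, for some integer $1\le a\le\min\{d,(g+s)/r\}$, a subspace of dimension at most $a$ contains at least $a|Y|/(g\kappa)$ elements of $Y$.*

The two searches detect such a trace, with no hypothesis on the other points.

**Lemma 7.** *Every core reported by the cone search has rank at most $\theta a$. Suppose that a subspace of dimension at most $a$ contains at least $\alpha|Y|$ elements of $Y$. Then, with probability at least $(\alpha/(52a))^\ell$, some reported core has at least $\alpha(50a)^{-\ell}|Y|$ elements.*

**Lemma 8.** *Suppose that a subspace of dimension less than $g=\operatorname{rank}Y$ contains at least $|Y|/k$ elements of $Y$. Then, with probability at least $(2k)^{-g}$, the span search reports a subspace containing at least $|Y|/(2k)$ elements.*

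**Theorem 9** (Finding one pure subspace). *There is an integer $\Delta=\kappa^{O(s+L^2)}$ with the following property. Let $Y$ be a nonempty collection of nonzero integer vectors, each of which is pure on its own, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, $\mathrm{Pure}(Y)$ returns a pure subspace containing at least $|Y|/\Delta$ elements of $Y$. The running time is $\kappa^{O(s+L+p)}$ times a polynomial in the bit length of $Y$ and $\log(1/\gamma)$.*

**Theorem 10** (Clustering arbitrary samples). *Let $X$ be any finite collection of nonzero rational vectors that has a cover. Given $k,d,r,s$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$, $\mathrm{Cluster}(X)$ partitions $X$ into at most*
$$K=\kappa^{O(s+L^2)}$$
*pure sets. The running time is $\kappa^{O(s+L^2+p)}$ times a polynomial in the bit length of $X$ and $\log(1/\gamma)$. The implied constants and the polynomial are absolute.*

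On the success event, the output is correct for all covers simultaneously. For $s=0$, the guarantee is $k^{O(L^2)}$ against an optimum of $k^{\Theta(L)}$. If also $r\ge(kd)^\varepsilon$ for a fixed $\varepsilon>0$, both $K$ and the running time are polynomial.

For any parameters, we may return singletons whenever $N$ is below the factor $\kappa^{O(s+L^2+p)}$ in the running time. This gives $\kappa^{O(s+L^2+p)}$ pure sets in time polynomial in the input size and $\log(1/\gamma)$ alone.

**Corollary 11** (Exact recovery). *Fix a cover in which no nonzero member lies inside another. Suppose that, for each nonzero member $S_t$, the set $X\cap S_t$ is not contained in a union of $K$ proper subspaces of $S_t$. Then, on the success event of Theorem 10, the spans of the output groups are exactly the nonzero members.*

The hypothesis holds if each such $X\cap S_t$ *includes* $Kd$ points in general position in $S_t$. It continues to hold when any number of further samples are added anywhere on the subspaces. Thus this guarantee does not deteriorate as the dataset grows.

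## 6 Comparison with Other Approaches

**Polynomial lifting.** Algebraic methods [16] fit polynomials of degree $k$ to generic samples. The same idea gives a baseline for arbitrary samples on disjoint subspaces. The spaces $S_t^{\otimes(k-1)}$ are independent, as one sees by tensoring maps that fix $S_t$ and each annihilate one other member. The components of the linear matroid of the lifted samples are therefore pure, and there are at most $k\binom{d+k-2}{k-1}$ of them.

For fixed $k$ and large $d$, this baseline is better than Theorem 10, but it is exponential in $\min\{k,d\}$. Lifts of lower degree have been analyzed under nondegeneracy or smoothing assumptions [5, 6]. They cannot handle all disjoint arrangements: for $k$ distinct lines $\mathbb Ra_t\subset\mathbb R^2$, the lifts of the subspaces $a_t\otimes\mathbb R^d$ are dependent in every degree below $k-1$.

**Searching for subspaces.** Exhaustive search and RANSAC [2] take time exponential in $d$. Hardt and Moitra [11] efficiently recover a subspace that holds more than a $d/n$ fraction of the points, under general position. Our balancing step uses the same submodular structure as their deterministic algorithm. After balancing, no subspace exceeds that threshold inside the span of the data, so the cone search has to work below it. Their hardness result concerns approximating the number of points in the best subspace. It does not conflict with Lemma 7, which finds far fewer points, in a larger subspace.

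**Origins of the cone search.** Proposition 3 is a regularized and truncated form of the scaling of Tyler [15], Barthe [3] and Forster [10]. Dvir, Saraf and Wigderson [8] used this scaling to turn linear dependencies into correlations. Alman, Patel and Servedio [1] combine it with restriction to a region in order to learn functions of halfspaces. Increasing a density by restricting to neighborhoods of guessed points is familiar from densest subgraph algorithms [4]. The lower bound on correlations that we use is Welch's [19].

## 7 Discussions and Future Directions

With no hypothesis on the samples, the worst-case cost of forbidding false positives is $k^{\Theta(s+L)}$ components. It depends only on the number and dimensions of the subspaces and on how they overlap.

**Remaining Questions.** The algorithm's exponent contains $L^2$ where the optimum has $L$, and we do not know whether an efficient method can close this gap. Theorem 4 bounds the number of components from below, but it does not show that the sample size in Corollary 11 is necessary. The constants in the exponents are large, so Theorem 10 is a complexity result and not a practical proposal.

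**Extensions.** All results assume that the samples lie exactly on the subspaces. A version for noisy data would need a quantitative notion of disjointness. Outliers and missing entries are not treated here.

---

# Appendix

We use one observation twice. Suppose that $Y$ has rank $g$ and lies in the union of the members of a cover, but in no single member. Partition it into parts $Y_t\subset S_t$, numbered so that their ranks satisfy $g_1\ge\dots\ge g_k\ge0$. Then
$$g_1<g,\qquad g_1+\dots+g_r\le g+s.\tag{2}$$
Indeed, $g_1=g$ would force $Y\subset S_1$. The second inequality holds because the spans of the parts inherit the independence or intersection condition of the cover.

## A Details on the Algorithm

### A.1 Proof of Proposition 1

Coordinatewise, $e\le e_r\mathbf 1+(e-e_r\mathbf 1)_+$. Since $p\ge1$ and $\|\mathbf 1\|_p=k^{1/p}=r$, the triangle inequality gives
$$\|e\|_p\le re_r+\sum_{t<r}(e_t-e_r)=e_1+\dots+e_r.\qquad\square$$

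### A.2 Proof of Proposition 2

An integer-valued submodular function with an evaluation oracle can be minimized in time polynomial in the size of the ground set and the bit length of its values [20]. The function
$$f(Z):=|Y|\operatorname{rank}Z-|Z|\operatorname{rank}Y$$
is submodular. For each ordered pair of distinct elements $x,y$ of the collection, minimize $f$ subject to $x\in Z$ and $y\notin Z$.

If all these minima are positive, then $Y$ is balanced. Otherwise, replace $Y$ by a nonempty proper subcollection with $f(Z)\le0$, and repeat. The ratio of size to rank never decreases, and there are at most $|Y|$ rounds. $\square$

### A.3 Proof of Proposition 3

Let $R:=\max_{x\in Y}\|x\|^2$, $c:=D/|Y|$, and $\lambda:=\eta c(nR)^{-n}$. For weights $w_x>0$, put
$$B:=\lambda I+\sum_{x\in Y}w_xxx^T,\qquad q_x:=x^TB^{-1}x.$$
Start with all $w_x=c$. While some $x$ has $w_xq_x>(1+\eta)c$, divide $w_x$ by $1+\eta$. The shell consists of the elements whose weight was changed, and the core consists of the rest.

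Lowering a weight cannot decrease any $q_x$. Hence $w_xq_x>c$ holds at all times after the first update of $x$. Since $q_x\le R/\lambda$, each weight is updated at most $\log(R/\lambda)/\log(1+\eta)$ times. All numbers are rationals of polynomial bit length, so the procedure takes polynomial time.

At termination, each $x$ in the shell satisfies
$$c\,u_xu_x^T\preceq w_xq_xu_xu_x^T=w_xB^{-1/2}xx^TB^{-1/2}.$$
The right-hand sides sum to at most $I$. This proves the second inequality in (1).

Let $b_1,\dots,b_n\ge\lambda$ be the eigenvalues of $B$. Then
$$\sum_i(1-\lambda/b_i)=\operatorname{tr}\big(B^{-1}(B-\lambda I)\big)=\sum_xw_xq_x\le(1+\eta)D.\tag{3}$$
Take $\rho$ independent vectors from the core. Their Gram matrix has integer determinant at least $1$ and eigenvalues at most $nR$, so its eigenvalues are at least $(nR)^{-n}$. Core vectors have weight $c$, so $B$ has $\rho$ eigenvalues that are at least $c(nR)^{-n}=\lambda/\eta$. Now (3) gives $(1-\eta)\rho\le(1+\eta)D$. $\square$

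## B The Optimal Number of Components

### B.1 Proof of Theorem 4

Define the nondecreasing function
$$\varphi(g):=\begin{cases}k^{g-1},&1\le g\le s+1,\\ k^s(g-s)^p,&g\ge s+1.\end{cases}$$
We show by induction on $g$ that every $Y\subseteq X$ of rank $g\ge1$ can be partitioned into at most $\varphi(g)$ pure sets.

There is nothing to prove if $Y$ is pure, which is always the case when $g=1$. Otherwise, some cover has no member containing $Y$. Split $Y$ as in (2) and apply the induction hypothesis to each nonempty part. If $g\le s+1$, we obtain at most $k\varphi(g-1)=\varphi(g)$ pure sets.

Now let $g\ge s+2$. Put $e_t:=\max\{1,g_t-s\}$ for nonempty parts and $e_t:=0$ for empty parts. Part $t$ needs at most $k^se_t^p$ pure sets. Moreover, $e_1+\dots+e_r\le g-s$ in each of the possible cases:

- If $s=0$, this is (2).
- If $r=2$ and $g_2>s$, then $e_1+e_2=g_1+g_2-2s\le g-s$.
- If $r=2$ and $g_2\le s$, then $e_2\le1$ and $e_1\le g-s-1$.

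By Proposition 1, the total is at most $k^s(g-s)^p$, which completes the induction.

The upper bounds follow from $\varphi(d)\le k^sd^p$. The lower bounds are the examples of Section 3.1.

For $s=0$, the rate is at least $d^{-p}$ by Cauchy–Schwarz. If $d=r^{j-1}$, each member in the tensor example contains $k^{j-1}=d^p$ samples, and only diagonal pairs can be declared. The rate there is exactly $d^{-p}$, and it remains so if every sample is repeated equally often. $\square$

### B.2 Proof of Proposition 5

Take a 3-CNF formula with three distinct literals in each clause. Introduce *symbols* $A,B,T$, and one symbol for each literal. The *constraints* are the following sets of symbols:

- $\{A,B,T\}$;
- $\{A,u,\bar u\}$ for each variable $u$;
- $\{A,B,l_1,l_2,l_3\}$ for each clause $l_1\vee l_2\vee l_3$.

Call a 3-coloring of the symbols *valid* if no constraint receives exactly two colors.

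A valid coloring that distinguishes $A$ from $B$ exists if and only if the formula is satisfiable. In such a coloring, $T$ has the third color, every clause has a literal of that color, and $u,\bar u$ cannot both have it. Conversely, given a satisfying assignment, give $A,B,T$ distinct colors, and color true literals like $T$ and false literals like $B$.

Give each constraint $E$ its own coordinate block $\mathbb R^{|E|-1}$. In this block, let the vectors $v_{E,\sigma}$, $\sigma\in E$, be the standard basis vectors and the negative of their sum. They sum to zero, and every proper subset of them is independent. The dataset consists of all these vectors, together with $v+v'$ and $v-v'$ for every two of them that carry the same symbol. It has the trivial cover $(\mathbb R^n,\{0\},\{0\})$.

Consider any cover. Two of the four vectors $v,v',v+v',v-v'$ lie in a common member, which then contains all four. So the cover colors the symbols consistently. If a constraint received exactly two colors, the sum of its vectors of one color would be a nonzero vector in two members. Hence the coloring is valid.

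Conversely, given a valid coloring, let $S_t$ be the span of the vectors $v_{E,\sigma}$ of color $t$. These three subspaces together contain the dataset. In each block, either only one color appears, or any two color classes together are independent. The subspaces are therefore pairwise disjoint.

Thus, for $E=\{A,B,T\}$, the pair $\{v_{E,A},v_{E,B}\}$ is pure exactly when the formula is unsatisfiable. $\square$

## C Guarantees for the Algorithm

### C.1 Proof of Lemma 6

Split $Y$ as in (2), and put $a:=g_r$ and $c:=g-(g_1+\dots+g_{r-1})$. If $s=0$, then $c\ge a\ge0$. If $r=2$, then $c\ge1$.

The collection $Y$ is balanced, every part is a proper subcollection, and $Y_1$ is nonempty. Hence
$$|Y_1|+\dots+|Y_{r-1}|<(1-c/g)|Y|.$$
So $Y_r,\dots,Y_k$ together have more than $c|Y|/g\ge0$ elements. In particular $a\ge1$, and therefore $c\ge1$ in both cases.

By (2), $ra\le g+s$ and $a\le c+s\le c(s+1)$. Also $a\le d$. One of $Y_r,\dots,Y_k$ has at least $c|Y|/(gk)\ge a|Y|/(g\kappa)$ elements, and its rank is at most $a$. $\square$

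### C.2 Proof of Lemma 7

The rank bound follows from (1), since $(1+\eta)(1-2\eta)\le1-\eta$.

Fix a subspace $S$ as in the hypothesis. Consider a round that starts with $M$ points, of which $m\ge\alpha M$ lie in $S$. Call the round *final* if its core contains at least $\eta m$ points of $S$.

Suppose that the round is not final, and let $J$ be the collection of shell points in $S$. Then $|J|\ge(1-\eta)m$, so $z\in J$ with probability at least $(1-\eta)\alpha$. Condition on this event. Let $M'$ be the number of points kept, and let $m'$ be the number of those that lie in $S$.

For $w\in[0,1]$, we have $w-\eta/a\le\mathbb P(\tau\le w)\le w$. By (1),
$$\mathbb E M'\le M/D.$$
The matrix $\sum_{x\in J}u_xu_x^T$ has trace $|J|$ and rank at most $a$. Its squared Frobenius norm is therefore at least $|J|^2/a$, and
$$\mathbb E m'\ge\frac1{|J|}\sum_{z,x\in J}\Big(\langle u_x,u_z\rangle^2-\frac\eta a\Big)\ge\frac{(1-\eta)|J|}a\ge\frac{(1-2\eta)m}a.$$
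It follows that the random variable
$$\xi:=\frac{am'}m-(1-4\eta)\frac{DM'}M$$
has mean at least $2\eta$. Since $\xi\le a$, we obtain $\mathbb P(\xi\ge\eta)\ge\eta/a$. When $\xi\ge\eta$,
$$m'\ge\frac{\eta m}a,\qquad\frac{m'}{M'}\ge(1-4\eta)(1-2\eta)\,\theta\,\frac mM\ge\sqrt\theta\,\frac mM.\tag{4}$$
The last step uses $0.88\sqrt{4/3}>1$.

Call a round *successful* if (4) holds. Removing the conditioning, a round that is not final is successful with probability at least $(1-\eta)\alpha\eta/a\ge\alpha/(52a)$. A successful round preserves the hypothesis $m\ge\alpha M$.

Since $\alpha\theta^{\ell/2}>1$, the first $\ell$ rounds cannot all be successful. Hence, with probability at least $(\alpha/(52a))^\ell$, the search reaches a final round after $j\le\ell-1$ rounds that were all successful. The core of that round has at least
$$\eta(\eta/a)^j\alpha|Y|\ge\alpha(50a)^{-\ell}|Y|$$
elements. $\square$

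### C.3 Proof of Lemma 8

Let $S$ be the given subspace. Suppose that the current span lies in $S$ and contains fewer than $|Y|/(2k)$ elements. With probability at least $1/(2k)$, the next draw lies in $S$ and outside the current span, which raises the dimension by one. This can happen at most $g-1$ times. So, with probability at least $(2k)^{-g}$, some reported span contains $|Y|/(2k)$ or more elements. $\square$

### C.4 Proof of Theorem 9

Every element of $Y$ is pure, so $Y$ lies in the union of the members of every cover. In particular, $g\le kd$ throughout, and hence $g\le kh$.

**Parameters in step 3.** Since $g\ge8s$,
$$h/a\ge8r/9\ge\max\{16/9,\ r^{4/5}\}.$$
It follows that $(h/a)^{1/5}\le\theta\le(h/a)^{1/2}$. For the lower bound, use $(4/3)^5>4$ when $h/a<4$, and $\lfloor\sqrt y\rfloor\ge y^{1/4}$ for $y\ge4$. Therefore
$$\ell\le1+10\,\frac{\log(h\kappa^2/a)}{\log(h/a)}\le11+25\log_r\kappa\le36\log_r\kappa.$$
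Using $a\le h\le rd=r^L$ and $r\le\kappa$, we obtain
$$\alpha(50a)^{-\ell}\ge\kappa^{-O(L)},\qquad(\alpha/(52a))^\ell\ge\kappa^{-O(L+\log_r\kappa)}.\tag{5}$$

**Size of the output.** When step 3 returns to step 1, the new rank is at most $\theta a\le\sqrt{ha}\le hr^{-2/5}$. Since $1\le h\le r^L$ and $h$ never increases, this happens at most $5L/2$ times. Each return from step 2 lowers a rank that is below $8s$, so there are at most $8s$ of those.

Now follow the ratio $|Y|/\operatorname{rank}Y$. Initially it is at least $|Y|/(kd)\ge|Y|\kappa^{-L}$. Balancing does not decrease it. Step 2 divides it by at most $2k$, and step 3 divides it by at most $\kappa^{O(L)}$, by (5). The final size is at least the final ratio. Hence the returned subspace contains at least a $1/\Delta$ fraction of the input, for an integer $\Delta=\kappa^{O(s+L^2)}$ that depends only on $k,d,r,s$.

**Purity.** Suppose that the collection obtained in some execution of step 1 is not pure. Fix a cover that has no member containing it.

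- If $g<8s$, some part in (2) has at least $|Y|/k$ elements and rank below $g$. So Lemma 8 applies.
- If $g\ge8s$, Lemma 6 gives a value of $a$ that is tried in step 3. It also gives a subspace of dimension at most $a$ holding at least a fraction $a/(g\kappa)\ge a/(h\kappa^2)=\alpha$ of the points. So Lemma 7 applies.

In both cases, by (5) and $\log_r\kappa\le p+s$, one run of the relevant search causes a return to step 1 with probability at least $\pi:=\kappa^{-O(s+L+p)}$.

Repeat each search $\lceil\pi^{-1}\ln(n/\gamma)\rceil$ times. Conditionally on the past, an impure collection then reaches step 4 with probability at most $\gamma/n$. Every return lowers the rank, so step 1 is executed at most $n$ times. The output is therefore pure with probability at least $1-\gamma$.

The running time follows from this number of repetitions and Propositions 2 and 3. $\square$

### C.5 Proof of Theorem 10

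Run each call of Pure with failure probability $\gamma/N$. Singletons are pure. Suppose that all groups are pure at the start of an iteration.

The span of each group is then pure and has dimension $q\le d$. Its $2d\Delta$ auxiliary points are nonzero and pure, so Theorem 9 applies. By the Vandermonde determinant, any $q$ of these points span the same space as the group. Hence a subspace that does not contain the group contains at most $d-1$ of them.

With probability at least $1-\gamma/N$, the returned subspace $W$ is pure and contains at least $K\cdot2d\Delta/\Delta=4d\Delta$ auxiliary points. If $W$ contained at most one of the chosen groups, it would contain at most
$$2d\Delta+K(d-1)<4d\Delta$$
auxiliary points. So at least two groups are merged, and their union is pure because it lies in $W$.

By a union bound, with probability at least $1-\gamma$ the loop ends within $N$ iterations, with at most $K$ pure groups. The final merges preserve purity, because the span of a pure set is pure.

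Each call receives $4d\Delta^2$ vectors, whose entries are longer than those of $X$ by $O(d\log(2d\Delta))$ bits. Since $d\le\kappa^L$, Theorem 9 gives the stated running time on the success event. Stopping the algorithm when that bound is exceeded makes the bound unconditional. $\square$

### C.6 Proof of Corollary 11

Let $W_1,\dots,W_{K'}$, with $K'\le K$, be the spans of the output groups. Fix a nonzero member $S_t$. The subspaces $W_i\cap S_t$ together contain $X\cap S_t$, so they cannot all be proper subspaces of $S_t$. Thus $S_t\subseteq W_i$ for some $i$.

By purity, $W_i$ lies in some member. That member must be $S_t$, since no other member contains $S_t$. So every nonzero member is the span of a group.

Every group lies in some member, and hence in one of these spans. The final merges therefore leave no other groups. $\square$
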